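# The Price of Delay-Insensitivity in Asynchronous Incremental Block-Coordinate Optimization

Claude

*Autonomous unpublished manuscript*

*Abstract*— **An asynchronous method is delay-insensitive if one choice of parameters makes it converge under all bounded delays. We determine how fast such a method can be. The objective is a $\mu$-strongly convex sum of $M$ convex $L$-smooth components, with $B$ blocks of variables and block Lipschitz constant $l$. Each processor evaluates one block of the gradient of one component. We consider all linear time-invariant iterations, with any memory, any network and any number of local steps. Except at very small condition numbers, their optimal complexity on quadratics is $\Theta(MB\min\{L/\mu,\sqrt{L/\mu},\sqrt{l/\mu}\})$ parallel rounds per digit of accuracy, even when no delay occurs. For $L\ge\mu$, one processor running a randomized method is equally fast, so delay-insensitivity costs the entire parallel speedup. We also give a delay-insensitive algorithm that converges exactly, at an accelerated rate, for general convex components. It attains the bound whenever $l\ge L$.**

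## I. Introduction

In a distributed computation, messages are often out of date when they are used, and a reliable bound on their age is seldom available. One would therefore like an update rule that ignores the age of its inputs and converges for every bounded delay.

The classical theory offers such rules only for special problems. Chazan and Miranker showed that a linear iteration with matrix $W$ tolerates arbitrary delays exactly when the entrywise absolute value of $W$ has spectral radius below one [2], [3]. For coordinate-wise gradient steps, this is a diagonal dominance condition on the Hessian. A recent totally asynchronous version of Nesterov's method still assumes such a condition [4].

Aytekin, Feyzmahdavian and Johansson took a different route [1], [5]. Their workers return updated iterates, which a coordinator averages. This gave an incremental block-coordinate method that needs neither diagonal dominance nor a delay bound. They called the latter property *delay-insensitivity*. Their guarantee is convergence to a neighborhood of the optimum, at a rate governed by a product of two condition numbers. Mishchenko, Iutzeler and Malick later obtained exact convergence by averaging, at the rate of gradient descent [6]. Wu et al. obtained a linear speedup for randomly chosen blocks, assuming that the delays are independent of these choices [7]. These rates are not accelerated. The accelerated methods of [8] and [9] use the delay, or a bound on it, to set their parameters.

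This leaves open whether a better design could be both delay-insensitive and as fast as a synchronous method. The Chazan–Miranker test examines one given matrix, and does not say what extra memory or longer messages can achieve. Oracle lower bounds [15], [16] do not separate the two kinds of method either, since they also apply to synchronous ones.

We settle the question for linear time-invariant iterations. Our main result is a lower bound derived from the sole requirement that the iteration converge under all bounded delays. On ill-conditioned problems, it shows that no number of processors can outperform a single randomized one by more than a constant factor. We match the bound by averaging outdated states. To our knowledge, the lower bound is the first of its kind.

Section II presents an accelerated algorithm, and Section III states the lower bound. Section IV determines the optimal complexity and compares it with sequential and synchronous methods. Section V concludes. All proofs are in the Appendix.

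### A. Notation and Preliminaries

Vectors in $\mathbb R^n$ are partitioned into $B$ blocks, and $P_b$ is the orthogonal projection onto block $b$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\operatorname{sr}(\cdot)$ for the spectral radius. A function is *$L$-smooth* if its gradient is $L$-Lipschitz. It has *block constants* $l_1,\dots,l_B$ if
$$\|P_b\nabla f(x+P_bh)-P_b\nabla f(x)\|\le l_b\|P_bh\|\quad\text{for all }x,h,b.$$

We will use that $\limsup_T|\sum_iz_i^T|^{1/T}=\max_i|z_i|$ for any finite list of complex numbers. We also need Bernstein's inequality [19]: a polynomial of degree at most $D$ that is bounded by one on $[-1,1]$ satisfies
$$|g(t)|\le\big(|t|+\sqrt{1+|t|^2}\big)^D\le e^{D|t|},\qquad t\in\mathbb C. \tag{1}$$

## II. An Accelerated Delay-Insensitive Algorithm

The problem is to minimize
$$f(x)=\sum_{m=1}^Mf_m(x),\qquad x\in\mathbb R^n,$$
under the assumptions used in the analysis of [1]:

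**A1)** Every $f_m$ is convex and $L_m$-smooth, with $L_m>0$.

**A2)** The sum $f$ has block constants $l_1,\dots,l_B$.

**A3)** The sum $f$ is strongly convex with modulus $\mu$.

Necessarily $l_b\ge\mu$ and $\sum_mL_m\ge\mu$. Let $x^\star$ be the minimizer and $f^\star=f(x^\star)$. Define
$$\kappa_m=\frac{2L_m}{\mu},\qquad w_m=\min\{\kappa_m,\sqrt{\kappa_m}\},\qquad \theta=\frac1{\sum_mw_m},$$
$$p_m=\theta w_m,\qquad q_m=\theta+(1-\theta)p_m.$$
The $p_m$ sum to one, and $\theta\le1$ because $\sum_m\kappa_m\ge2$.

---

**Algorithm 1** Accelerated Averaging of Outdated States

**Initialization:** $s(0)=(x(0),z(0))\in\mathbb R^n\times\mathbb R^n$.

**Worker $m$**, on reading a pair $(x,z)$, computes
$$u=(1-\theta)z+\theta x,\qquad y=\frac{(1-\theta)p_mx+\theta u}{q_m},\qquad z'=u-\frac{2}{\mu w_m}\nabla f_m(y),$$
and returns $F_m(x,z)=\big((1-\theta)x+\theta z',\,z'\big)$.

**Coordinator**, for $t=0,1,\dots$, sets
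$$s(t+1)=\sum_{m=1}^Mp_mF_m\big(s(t-\tau_m(t))\big).$$

---

The coordinator stores one reply per worker and does not know the delays $\tau_m(t)\in\{0,\dots,t\}$. We measure progress by
$$V(x,z)=f(x)-f^\star+\frac\mu4\|z-x^\star\|^2.$$

***Theorem 1:*** Under **A1)** and **A3)**, any pairs $s_1,\dots,s_M$ satisfy
$$V\Big(\sum_mp_mF_m(s_m)\Big)\le\Big(1-\frac\theta2\Big)\sum_mp_mV(s_m). \tag{2}$$
Hence $x(t)\to x^\star$ whenever $t-\tau_m(t)\to\infty$ for all $m$. If $\tau_m(t)\le\bar\tau_m$, then
$$V(s(t))\le e^{-t/(4\Delta)}V(s(0)),\qquad \Delta=\sum_m(1+\bar\tau_m)w_m+\max_m(1+\bar\tau_m).$$

*Proof:* See Appendix A. ∎

There is no residual error, and no independence assumption is made on the delays. A component with $L_m\ge\mu$ enters the rate through $\sqrt{L_m/\mu}$.

The averaging of outdated iterates comes from [1], [5], [6], and the coupling of two sequences from Nesterov [10]. Component-specific query points appear in [12], and square-root weights in [13]. The new feature of (2) is that the workers may hold completely unrelated states.

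## III. A Lower Bound for Delay-Insensitive Iterations

We next describe a class of methods that combines the partially asynchronous model of [3] with the stationary linear methods of [14].

A *stationary iteration* has processors $i=1,\dots,N$. Processor $i$ is assigned a component $m_i$ and a block $b_i$, and several processors may share an assignment. Its state $s_i$ is a tuple of vectors in $\mathbb R^n$. Its update $\Phi_i(s_1,\dots,s_N)$ is computed by a fixed finite sequence of the following operations:

- forming a linear combination with fixed real coefficients;
- applying any of the projections $P_b$;
- evaluating $P_{b_i}\nabla f_{m_i}$ at a vector already available.

One designated state vector is the output $x(t)$. The whole design may depend on $M$, $B$, $L_m$, $l_b$ and $\mu$, but not on $f$ or on the block sizes.

A *bounded-delay schedule* specifies which processors update at each time. An updating processor sets
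$$s_i(t+1)=\Phi_i\big(s_1(t-\tau_{i1}(t)),\dots,s_N(t-\tau_{iN}(t))\big),\qquad\tau_{ii}(t)=0,$$
and the others keep their states. For some finite $\tau_{\max}$, we require that $0\le\tau_{ij}(t)\le\min\{t,\tau_{\max}\}$ and that each processor update at least once in any $\tau_{\max}+1$ consecutive steps. As in [1], the delays may vary arbitrarily within these limits. In the *synchronous schedule*, all processors update at every step without delay. Such a step is a *round*.

***Definition 1:*** A stationary iteration is *delay-insensitive* if, for every quadratic problem satisfying **A1)**–**A3)**, there is a state $s^\star$ with output $x^\star$ such that $s(t)\to s^\star$ for every initial state and every bounded-delay schedule.

No rate is required under delays. We measure speed only on the synchronous schedule, started from $s(0)=0$. Set
$$\rho=\sup_f\ \limsup_{t\to\infty}\|x(t)-x^\star\|^{1/t},\qquad \mathcal C=\frac1{\ln(1/\rho)},$$
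where the supremum is over the quadratic problems in Definition 1. Thus $\mathcal C$ is the worst-case asymptotic number of rounds needed to reduce the error by a factor $e$.

***Theorem 2:*** Let $\lambda\ge28\mu$. Suppose that the components can be partitioned into $M'$ groups, in each of which the $L_m$ sum to at least $\lambda$. Suppose also that $B'$ blocks have $l_b\ge\lambda$, and that $M'B'\ge2$. Then every delay-insensitive stationary iteration satisfies
$$\mathcal C\ge\frac{M'B'-1}{22}\sqrt{\frac\lambda\mu}.$$

*Proof:* See Appendix B. ∎

The bound is independent of the number of processors, their memory and the number of local gradient evaluations per round.

The reason for it is as follows. The effect of $T$ rounds is a sum over walks through the processors, and each walk is a sequential computation. Delays can reverse the signs of these contributions separately, so a delay-insensitive method cannot rely on cancellation between them. We construct problems on which, without such cancellation, the sum transports information no faster than a sequential search.

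## IV. Efficiency Comparison with Sequential and Synchronous Methods

Let $\mathcal C^\star$ be the infimum of $\mathcal C$ over all delay-insensitive stationary iterations.

***Theorem 3:*** The following statements hold with absolute constants.

1. Let $L_m=L$ and $l_b=l$, with $MB\ge2$, $ML\ge112\mu$ and $l\ge28\mu$. Then
$$\mathcal C^\star=\Theta\left(MB\,\min\left\{\frac L\mu,\ \sqrt{\frac L\mu},\ \sqrt{\frac l\mu}\right\}\right). \tag{3}$$
This order is attained with $MB+1$ processors, each evaluating at most one partial gradient per round. If $l\ge L$, it is attained by Algorithm 1.
2. Let the $L_m$ be arbitrary, $B\ge2$, and $l_b=\sum_mL_m\ge28\mu$ for all $b$. Then Algorithm 1 has $\mathcal C=O(B\sum_mw_m)$, which is optimal up to a factor $O(\log 2M)$.

*Proof:* See Appendix C. ∎

Consider first a single processor, and let $L\ge\mu$. Accelerated variance reduction reaches accuracy $\varepsilon$ with $O(M\sqrt{L/\mu}\log(1/\varepsilon))$ component gradients [11], [17], each costing $B$ evaluations. Accelerated coordinate descent uses $O(B\sqrt{l/\mu}\log(1/\varepsilon))$ partial gradients of $f$ [13], each costing $M$ evaluations. The better of the two matches (3). *In the worst case, a delay-insensitive stationary iteration thus needs as many parallel rounds as one processor needs evaluations, up to a constant factor.*

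Consider next Nesterov's method on $MB$ synchronized processors. It needs $O(\sqrt{ML/\mu})$ rounds per digit [10]. For $l\ge L\ge\mu$, delay-insensitivity therefore costs a factor of at least order $B\sqrt M$. The factor $B$ is present even at a constant condition number.

Finally, let $B=1$. When each component is $(\mu/M)$-strongly convex, the guarantee of [6] is $O(ML/\mu)$ rounds per digit. Algorithm 1 improves this by a factor of order $\sqrt{L/\mu}$ when $L>\mu$. When $L\le\mu$, (3) shows that no delay-insensitive stationary iteration has a better order under **A1)**–**A3)**.

***Remark 1:*** The speedup in [7] is consistent with Theorem 2, because its workers draw a fresh block independently of the delays. Randomization of this kind cannot remove the dependence on $M$. Suppose that each processor draws its update independently from a fixed distribution on finitely many maps, using any blocks of its own component. Suppose also that the state converges in mean, as in Definition 1, on every deterministic schedule. On quadratics, the expected states then follow a deterministic delay-insensitive iteration. For $B'=1$, the proof of Theorem 2 does not use the restriction to one block, so that bound still applies.

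## V. Conclusions

We have determined the optimal speed of delay-insensitive stationary iterations for incremental block-coordinate optimization with equal constants. Averaging outdated states, the mechanism of [1], attains this speed when it is combined with a suitable momentum. On ill-conditioned problems, the optimal speed is that of a single randomized processor.

The lower bound does not cover nonlinear update rules, time stamps, counters, or methods that require a special initialization. The schedules in its proof use very long delays and read messages out of order, so it leaves open what in-order delivery permits. For $l<L$, our matching upper bound is proved only for quadratics.

## Appendix

We begin with three lemmas needed for Theorem 2. On a quadratic problem, the error $s-s^\star$ of a stationary iteration follows linear updates $s_i\leftarrow\sum_jW_{ij}s_j$. Let $W=(W_{ij})$ have size $d\times d$, and allow complex entries. Call $W$ *delay-stable* if these updates converge to zero for every initial state and every bounded-delay schedule. In particular, $\operatorname{sr}(W)<1$.

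The first lemma uses a frequency-domain argument of a kind that is standard for delay systems [18].

***Lemma 1:*** If $W$ is delay-stable, then $\operatorname{sr}(W_{ii})<1$ for every $i$.

*Proof:* Let $W_0$ be the block diagonal part of $W$, let $W_1=W-W_0$, and put $\varphi(z,w)=\det(zI-W_0-wW_1)$. Let all processors update at every step, with $\tau_{ij}(t)=\min\{t,\tau\}$ for $j\ne i$. The sequence $r(t)=s(t)-s(0)$ is bounded. For $|z|>1$, its transform $\hat r(z)=\sum_tr(t)z^{-t}$ satisfies
$$(zI-W_0-z^{-\tau}W_1)\hat r(z)=\frac z{z-1}(W-I)s(0).$$
The right side is an arbitrary vector, so $\varphi(z,z^{-\tau})\ne0$ for $|z|>1$. Letting $\tau\to\infty$, Hurwitz's theorem gives $\varphi(z,0)\ne0$ for $|z|>1$.

Now fix $|z_0|=1$, and let $\tau\to\infty$ along a sequence with $z_0^\tau\to1$. Substitute $z=z_0e^{u/\tau}$ with $\operatorname{Re}u>0$. The locally uniform limit is $\varphi(z_0,e^{-u})$, which is not identically zero because $\varphi(z_0,1)\ne0$. Hence
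$$\varphi(z_0,w)\ne0\qquad\text{for }|z_0|=1,\quad 0<|w|<1.$$
If $\varphi(z_0,0)=0$, then $\varphi(z,\cdot)$ has a zero in $|w|<1/2$ for all $z$ near $z_0$. When $|z|=1$, this zero must be $w=0$. The monic polynomial $\varphi(\cdot,0)$ would then vanish on an arc, which is impossible. ∎

A *walk* of length $T$ is a sequence of processors $\pi=(i_0,\dots,i_T)$. It is *closed* if $i_T=i_0$. Write $W_\pi=W_{i_Ti_{T-1}}\cdots W_{i_1i_0}$.

***Lemma 2:*** If $W$ is delay-stable, then for every $T\ge1$,
$$\sum_{\pi\text{ closed, of length }T}|\operatorname{tr}W_\pi|\le3Td.$$

For scalar states the left side is $\operatorname{tr}|W|^T$, so this is a block analogue of the necessary condition in [2].

*Proof:* Assign to each walk of length $T$ a number $\epsilon(\pi)\in\{-1,0,1\}$, with $\epsilon(\pi)=0$ whenever $i_0=i_1$. Let $Q_{ij}$ be the sum of $\epsilon(\pi)W_\pi$ over the walks from $j$ to $i$. We claim that $\operatorname{sr}(Q)\le1$.

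The claim gives $|\operatorname{tr}Q|\le d$. Choose $\epsilon(\pi)$ as the sign of the real part of $\operatorname{tr}W_\pi$, and then of the imaginary part. This shows that the closed walks with $i_0\ne i_1$ contribute at most $2d$ to the sum. Every nonconstant closed walk is a rotation of one of these, with the same trace. The constant walks contribute at most $d$, by Lemma 1. The total is at most $2Td+d$.

To prove the claim, we construct a periodic schedule. A cycle begins with two values $u_j^+,u_j^-$ in the history of each processor $j$, the second being its current state. For $t=0,\dots,T$ and every sequence $\sigma=(i_t,\dots,i_T)$, the cycle provides two values $u_\sigma^\pm$ of the state of processor $i=i_t$.

For $t=0$, let $(u_\sigma^+,u_\sigma^-)$ be $(u_i^+,u_i^-)$, $(u_i^-,u_i^+)$ or $(u_i^+,u_i^+)$, according as $\epsilon(\sigma)$ is $1$, $-1$ or $0$.

For $t=1,\dots,T$ in turn, treat the sequences $\sigma$ one at a time, first with the sign $+$ and then with the sign $-$. Processor $i$ alone performs a run of $R+t$ updates:

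- In the first $R$ updates, it reads $u_j^+$ from every $j\ne i$.
- In update $R+h$, where $1\le h\le t$, it reads $u^\pm_{\sigma(j,h)}$ from every $j\ne i$. Here $\sigma(j,h)=(j,i,\dots,i,i_{t+1},\dots,i_T)$ has $j$ in position $h-1$ and $i$ in positions $h,\dots,t$.

The final state of the run is $u_\sigma^\pm$. The values obtained for $t=T$ begin the next cycle. A cycle is therefore a linear map $\Lambda_R$ on pairs $(u^+,u^-)$.

By Lemma 1 and induction over the runs, all these values have limits as $R\to\infty$, and the starting state of a run has no influence in the limit. The limiting differences $\delta_\sigma=u_\sigma^+-u_\sigma^-$ thus satisfy
$$\delta_\sigma=\sum_{h=1}^t\sum_{j\ne i}W_{ii}^{t-h}W_{ij}\,\delta_{\sigma(j,h)}.$$
Classify the walks ending in $\sigma$ by the last position before $t$ at which they differ from $i$. Walks with no such position have $\epsilon(\pi)=0$. Induction on $t$ gives
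$$\delta_\sigma=\sum_{\pi\text{ ending in }\sigma}\epsilon(\pi)\,W_{i_ti_{t-1}}\cdots W_{i_1i_0}(u_{i_0}^+-u_{i_0}^-).$$
So $\Lambda=\lim_R\Lambda_R$ multiplies the difference $u^+-u^-$ by $Q$.

Suppose that $\operatorname{sr}(Q)>1$. One synchronous step produces the pair $u=(s(0),Ws(0))$. Choose $s(0)$ so that $(I-W)s(0)$ is an eigenvector of $Q$ for an eigenvalue of largest modulus. Pick $r\in(1,\operatorname{sr}(Q))$ such that $\Lambda$ has no eigenvalue of modulus $r$. The orbit of $u$ under $\Lambda$ grows at rate at least $\operatorname{sr}(Q)$, so the spectral projection of $u$ onto the eigenvalues outside $|z|=r$ is nonzero. By continuity of this projection, the same holds for $\Lambda_R$ when $R$ is large. Repeating that cycle is a bounded-delay schedule with an unbounded trajectory, a contradiction. ∎

***Lemma 3:*** Let $F(\zeta,\omega)$ be a polynomial of total degree at most $D$ in two complex vectors of equal length, with values in a finite-dimensional complex normed space. Suppose that $\|F(\zeta,\bar\zeta)\|\le1$ whenever $\max_j|\zeta_j|\le1$. Then the coefficient of any monomial $\zeta^\alpha$ of degree $q$ has norm at most $(eD/q)^q$, read as $1$ for $q=0$.

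*Proof:* By duality we may take $F$ scalar. Let the $\xi_j$ be independent and uniform on the unit circle, and put $g(t)=\mathbb E[\bar\xi^\alpha F(t\xi,t\bar\xi)]$. Then $|g|\le1$ on $[-1,1]$. Only monomials $\zeta^{\alpha+\beta}\omega^\beta$ survive the averaging, so the coefficient of $t^q$ in $g$ is the one we want. Apply (1) and Cauchy's estimate on the circle $|t|=q/D$. ∎

We will combine this lemma with the elementary inequality
$$(ex/q)^q\le e^x,\qquad x\ge0. \tag{4}$$

### A. Proof of Theorem 1

Write $s_m=(x_m,z_m)$, and let $u_m,y_m$ be the points computed by worker $m$. The average $(x^+,z^+)$ of the replies is
$$z^+=\sum_mp_mu_m-\frac{2\theta}\mu\sum_m\nabla f_m(y_m),\qquad x^+=(1-\theta)\sum_mp_mx_m+\theta z^+.$$
Let $\ell_m\le f_m$ be the linearization of $f_m$ at $y_m$, and put $y_m^+=((1-\theta)p_mx_m+\theta z^+)/q_m$. For each $m$, we can write $x^+$ as a different convex combination:
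$$x^+=q_my_m^++(1-\theta)\sum_{j\ne m}p_jx_j,\qquad\text{with}\quad y_m^+-y_m=\frac\theta{q_m}(z^+-u_m).$$
Since $q_m\ge\max\{\theta,p_m\}$, we have $p_mq_m\ge\theta^2\max\{w_m,w_m^2\}=\theta^2\kappa_m$. Convexity and smoothness of $f_m$ therefore give
$$\begin{aligned}
f_m(x^+)&\le(1-\theta)\sum_{j\ne m}p_jf_m(x_j)+q_m\ell_m(y_m^+)+\frac{L_m\theta^2}{2q_m}\|z^+-u_m\|^2\\
&\le(1-\theta)\sum_jp_jf_m(x_j)+\theta\ell_m(z^+)+\frac\mu4p_m\|z^+-u_m\|^2.
\end{aligned}$$
Summing over $m$ yields $f(x^+)\le(1-\theta)\sum_jp_jf(x_j)+\Psi(z^+)$, where
$$\Psi(z)=\theta\sum_m\ell_m(z)+\frac\mu4\sum_mp_m\|z-u_m\|^2.$$
The point $z^+$ minimizes this quadratic, so
$$\Psi(z^+)+\frac\mu4\|z^+-x^\star\|^2=\Psi(x^\star)\le\theta f^\star+\frac\mu4\sum_mp_m\|u_m-x^\star\|^2.$$
By convexity of the squared norm and **A3)**,
$$\frac\mu4\|u_m-x^\star\|^2\le(1-\theta)\frac\mu4\|z_m-x^\star\|^2+\frac\theta2\big(f(x_m)-f^\star\big).$$
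Together, these inequalities prove (2).

By (2), $V(s(t))$ is bounded. If $t-\tau_m(t)\to\infty$ for all $m$, its upper limit is at most $1-\theta/2$ times itself, and is thus zero. For bounded delays, the inequality $e^x\le1+2x$ on $[0,1]$ gives
$$\sum_mp_me^{(1+\bar\tau_m)/(4\Delta)}\le1+\frac\theta2.$$
Since $(1-\theta/2)(1+\theta/2)\le1$, the stated rate follows from (2) by induction on $t$. ∎

### B. Proof of Theorem 2

Rescale $f$ so that $\lambda=7$ and $\mu\le1/4$. Number the blocks so that $l_b\ge7$ for $b\le B'$. Put $S=M'B'$, and let $K\ge1$ bound the number of gradient evaluations in one update.

**Step 1: A family of problems.** We use Nesterov's tridiagonal chain [10], with its edges distributed among the components as in [15]. We take one chain for each of many distributions and couple their ends.

A *letter* is a pair $(g,b)$ with $g\le M'$ and $b\le B'$. A processor has letter $(g,b)$ if its component is in group $g$ and its block is $b$. Fix $k\ge2$. Let $\mathcal V$ be the set of words $v=(v_0,\dots,v_k)$ with $v_0=(1,1)$ and $v_h\ne v_{h-1}$ for all $h$. There are $\nu=(S-1)^k$ such words.

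For $q\ge1$, the *$q$-ring* has a coordinate $(j,v,h)$ for each $j\in\mathbb Z/q\mathbb Z$, $v\in\mathcal V$ and $0\le h\le k$. This coordinate lies in the block named by $v_h$. For $h\ge1$, an edge joins $(j,v,h-1)$ to $(j,v,h)$ and belongs to the group named by $v_h$. For each $j$, we also place one isolated coordinate in every block $b>B'$.

Let $Y_1,\dots,Y_q$ be $\nu\times\nu$ matrices of norm at most one. The *link* $\Gamma_j$ has the entry $Y_j(v',v)$ in row $(j+1,v',0)$ and column $(j,v,k)$, and is zero elsewhere. Let $H_g$ be the Laplacian of the edges of group $g$, except that to $H_1$ we add
$$\mu I+\Pi+\sum_j(\zeta_j\Gamma_j+\omega_j\Gamma_j^*).$$
Here $\Pi$ projects onto the coordinates with $h\in\{0,k\}$, and $\zeta_j,\omega_j$ are complex parameters. Divide $H_g$ among the components of group $g$ in proportion to $L_m$, and call the resulting matrices $A_m$.

Call the parameters *admissible* if $\omega_j=\bar\zeta_j$ and $|\zeta_j|\le1$ for all $j$. In that case, $\Pi$ plus the links lies between $0$ and $2I$. Hence every $H_g$ is Hermitian positive semidefinite, and $\mu I\preceq\sum_gH_g\preceq7I$. Identifying $\mathbb C$ with $\mathbb R^2$, the $A_m$ are then the Hessians of a problem satisfying **A1)**–**A3)**, so the iteration matrix $W$ is delay-stable. For arbitrary parameters, $W$ is a matrix polynomial in $(\zeta,\omega)$ of degree at most $K$.

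The *base problem* is the $1$-ring with $Y_1=E$, the matrix with all entries $1/\nu$. Denote its iteration matrix by $W(\zeta,\omega)$ and the size of this matrix by $d$. The iteration matrix of the $q$-ring has size $qd$.

**Step 2: A spectral bound for large $\zeta$.** We prove that
$$\operatorname{sr}W(\zeta,0)\le\exp\Big(\frac4{S-1}+\frac{2K}k\Big)\qquad\text{for }|\zeta|\le\frac{e^k}k. \tag{5}$$

Fix $T\ge1$, and let $a_q$ be the coefficient of $\zeta^q$ in $\operatorname{tr}W(\zeta,0)^T$. We have $|a_0|\le d$. For $q\ge1$ and a closed walk $\pi$ of length $T$, let $F_\pi(Y_1,\dots,Y_q)$ be the coefficient of $\zeta_1\cdots\zeta_q$ in $\operatorname{tr}W_\pi$ for the $q$-ring. Apply Lemma 2, and then Lemma 3 to the vector $(\operatorname{tr}W_\pi)_\pi$ in the $\ell_1$ norm. This gives
$$\sum_\pi|F_\pi(Y_1,\dots,Y_q)|\le3Tqd\,(eKT/q)^q. \tag{6}$$

We now describe $F_\pi$. The trace of $W_\pi$ is a linear combination, with coefficients independent of the problem, of traces of products of projections and matrices $P_{b_i}A_{m_i}$. These matrices occur in the order of the updates $i_1,\dots,i_T$, at most $K$ times per update. Expand each trace as a sum over closed *routes* through the coordinates, in which every factor $P_{b_i}A_{m_i}$ makes one move, possibly staying in place. A move from $(j,v,h-1)$ to $(j,v,h)$ requires a processor with letter $v_h$. A move along a link $\Gamma_j$ requires the letter $(1,1)$.

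A route contributing to $F_\pi$ uses each $\Gamma_j$ once and uses no $\Gamma_j^*$. Between links it stays on one chain, say $v^j$ in copy $j$. Hence
$$F_\pi=\sum_{v^1,\dots,v^q\in\mathcal V}c_\pi(v^1,\dots,v^q)\prod_jY_j(v^{j+1},v^j),$$
where $c_\pi$ does not depend on the $Y_j$. When all $Y_j=E$, forgetting the index $j$ maps these routes $q$-to-one onto the closed routes of the base problem with $q$ link moves, and preserves their weights. Therefore
$$qa_q=\sum_\pi F_\pi(E,\dots,E). \tag{7}$$

The array $c_\pi$ is sparse. On a contributing route, mark the first move to each level $h=1,\dots,k$ after the route enters each chain. Two successive marked moves cannot belong to the same update. Within a chain they have different letters. Across chains, they are separated by a link move with letter $(1,1)$, while the later one has a letter $v_1\ne(1,1)$.

The marked moves thus occupy $kq$ distinct updates. The letters of these updates, together with the position of the first marked move of $v^1$, determine $(v^1,\dots,v^q)$. So $c_\pi$ has at most $Z=T\binom T{kq}$ nonzero entries, and the Cauchy–Schwarz inequality gives
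$$|F_\pi(E,\dots,E)|\le\nu^{-q}\sqrt Z\,\|c_\pi\|_2. \tag{8}$$

To bound $\|c_\pi\|_2$, take $Y_j=U\operatorname{diag}(\xi_j)$. Here $U$ is the unitary Fourier matrix, whose entries have modulus $\nu^{-1/2}$, and the $\xi_j(v)$ are independent uniform signs. The products $\prod_j\xi_j(v^j)$ are orthonormal, so $\mathbb E|F_\pi|^2=\nu^{-q}\|c_\pi\|_2^2$.

The fourth-moment Khintchine bound is $\mathbb E|\sum_v\xi(v)c_v|^4\le3(\sum_v|c_v|^2)^2$. Applying it to each $\xi_j$ in turn, with Minkowski's inequality, gives $\mathbb E|F_\pi|^4\le3^q(\mathbb E|F_\pi|^2)^2$. By Hölder's inequality,
$$\mathbb E|F_\pi|\ge3^{-q/2}\nu^{-q/2}\|c_\pi\|_2. \tag{9}$$

Take the expectation of (6) and combine it with (7)–(9). We obtain
$$|a_q|\le3Td\,\big(\sqrt3\,eKT/q\big)^q\sqrt{Z/\nu^q}.$$
The inequality $\binom T{kq}x^{kq}\le e^{xT}$, with $x=e^2/(S-1)$, gives $Z/\nu^q\le Te^{-2kq}e^{8T/(S-1)}$. Thus, for $|\zeta|\le e^k/k$,
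$$|a_q||\zeta|^q\le3dT^{3/2}e^{4T/(S-1)}\Big(\frac{2eKT}{kq}\Big)^q\le3dT^{3/2}e^{4T/(S-1)+2KT/k},$$
by (4). Sum over $0\le q\le KT$, take $T$th roots and let $T\to\infty$. This proves (5).

**Step 3: The modes visible in the output.** In the base problem, $\Gamma_1=ac^\top$, where $a$ and $c$ are the normalized indicator vectors of the levels $h=0$ and $h=k$. Add the linear term with gradient $a$ to $f_1$. The synchronous iteration becomes $s(t+1)=Ws(t)+r$, with $r$ polynomial in $(\zeta,\omega)$. Starting from zero, $s(t+1)-s(t)=W^tr$. Hence
$$G(z,\zeta,\omega)=\sum_{t\ge0}c^\top\big(x(t+1)-x(t)\big)z^{-t-1}$$
defines a rational function. Write $G=\psi/\chi$ in lowest terms. Since $\chi$ divides $\det(zI-W)$, we may take it monic in $z$, and its roots are eigenvalues of $W$.

For admissible parameters, the series converges when $|z|>\rho$. The resultant of $\psi$ and $\chi$ with respect to $z$ is a nonzero polynomial in $(\zeta,\omega)$. It is therefore nonzero at $(\zeta,\bar\zeta)$ for a dense set of $\zeta$, and at these points every root of $\chi$ is a pole of $G$. By continuity, all roots of $\chi$ have modulus at most $\rho$ for all admissible parameters.

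Let $\Sigma_T(\zeta,\omega)$ be the sum of the $T$th powers of the roots of $\chi$. It is a polynomial, by Newton's identities. Its degree is at most $KT$, since $|\Sigma_T|\le d\|W\|^T$. It is bounded by $d\rho^T$ for admissible parameters, so Lemma 3 and (4) give
$$|\Sigma_T(\zeta,0)|\le(KT+1)\,d\,\big(\rho e^{K/k}\big)^T\qquad\text{for }|\zeta|\le\frac1k. \tag{10}$$

Next we find a value of $\zeta$ at which one root equals $1$. Let $A(\zeta,\omega)=\sum_mA_m$. For admissible parameters, $G(1,\zeta,\omega)=c^\top x^\star=-c^\top A(\zeta,\omega)^{-1}a$. A polynomial that vanishes for all admissible parameters is zero, so this is an identity of rational functions.

On each chain, $A(0,0)$ is the tridiagonal matrix $J$ of size $k+1$ with diagonal $2+\mu$ and off-diagonal entries $-1$. Define $\gamma>0$ by $2\cosh\gamma=2+\mu$, so that $\gamma\le\sqrt\mu\le1/2$. Then
$$\det J=\frac{\sinh((k+2)\gamma)}{\sinh\gamma},\qquad c^\top A(0,0)^{-1}a=\frac1{\det J}.$$
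The Sherman–Morrison formula gives $c^\top A(\zeta,0)^{-1}a=1/(\zeta+\det J)$. Therefore
$$\chi(1,\zeta,0)=-(\zeta+\det J)\,\psi(1,\zeta,0).$$
At $\zeta_*=-\det J$, the number $1$ is a root of $\chi(\cdot,\zeta_*,0)$, and so
$$\limsup_{T\to\infty}|\Sigma_T(\zeta_*,0)|^{1/T}\ge1. \tag{11}$$

**Step 4: Interpolation.** Put $\beta_k=\ln(k|\zeta_*|)/k$. Then $\beta_k\to\gamma$, so $1/k<|\zeta_*|<e^k/k$ for large $k$. Apply Hadamard's three-circles theorem to $\Sigma_T(\cdot,0)$, using (10) on the inner circle and (5) on the outer one. Taking $T$th roots and using (11), we get
$$1\le\big(\rho e^{K/k}\big)^{1-\beta_k}\exp\Big(\beta_k\Big(\frac4{S-1}+\frac{2K}k\Big)\Big).$$
The numbers $\rho$ and $K$ do not depend on $k$. Letting $k\to\infty$ yields
$$\ln\frac1\rho\le\frac{4\gamma}{(1-\gamma)(S-1)}\le\frac{8\sqrt\mu}{S-1}=\frac{8\sqrt7}{S-1}\sqrt{\frac\mu\lambda}.$$
Since $8\sqrt7<22$, the theorem follows. ∎

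### C. Proof of Theorem 3

*First upper bound.* Implement worker $m$ of Algorithm 1 as a line of $B$ processors. The first reads $(x,z)$ from the coordinator and stores $(x,z,P_1\nabla f_m(y))$. Processor $b$ copies the triple of processor $b-1$, computes $y$ from it, and adds $P_b\nabla f_m(y)$ to its last entry. The coordinator reads the last triple of each line, forms $F_m$ and averages.

On a bounded-delay schedule, after a finite time every triple read by the coordinator has passed through its whole line. From then on (2) applies, so the iteration is delay-insensitive. On the synchronous schedule, $V$ contracts by $1-\theta/2$ every $B+1$ rounds. Hence
$$\mathcal C\le4(B+1)\sum_mw_m. \tag{12}$$

*Second upper bound.* We use accelerated coordinate descent [13], in the form of [8, Theorem 1] with zero delay. That result provides maps $G_b$ on pairs $(x,v)$, each formed from fixed linear combinations and one evaluation of $P_b\nabla f$. With probabilities $r_b\propto\sqrt{l_b}$, they satisfy
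$$\sum_br_b\tilde V(G_b(s))\le(1-\eta)\tilde V(s),\qquad\eta=\frac{\sqrt\mu}{\sum_b\sqrt{l_b}},$$
where $\tilde V(x,v)=\|v-x^\star\|^2+\tilde c\,(f(x)-f^\star)$ for a constant $\tilde c>0$.

Let a line of $M$ processors accumulate the partial gradient needed by $G_b$, and let the coordinator average the results with weights $r_b$. On a quadratic, each $G_b$ acts linearly on the error, and $\sqrt{\tilde V}$ is an inner-product norm on $\mathbb R^{2n}$. Bounding the induced norm by the Frobenius norm gives
$$\sum_{b_1,\dots,b_T}r_{b_1}\cdots r_{b_T}\|G_{b_1}\cdots G_{b_T}\|\le\sqrt{2n}\,(1-\eta)^{T/2}.$$
Unrolling the delayed recursion $T$ times expresses the error as the same weighted sum of products, each applied to an earlier error of bounded age. For large $T$ the right side is below one, so the iteration is delay-insensitive. On the synchronous schedule, each application takes $M+1$ rounds. Hence
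$$\mathcal C\le2(M+1)\sum_b\sqrt{l_b/\mu}. \tag{13}$$
Inequalities (12) and (13) give all the upper bounds in the theorem.

*Lower bound in part 1.* If $L\ge28\mu$, apply Theorem 2 with $M'=M$, $B'=B$ and $\lambda=\min\{L,l\}$. Otherwise, form groups of $\lceil28\mu/L\rceil$ components and add any remainder to one group. This gives $M'\ge\lfloor ML/(56\mu)\rfloor\ge2$. Theorem 2 with $\lambda=28\mu$ and $B'=B$ then yields $\mathcal C=\Omega(MBL/\mu)$.

*Lower bound in part 2.* Order the components so that $L_1\ge L_2\ge\cdots$. If $L_j\ge28\mu$, place the first $j$ components in different groups and take $\lambda=L_j$. Theorem 2 gives $B\sqrt{L_j/\mu}\le44\,\mathcal C/j$. Summing over $j$, these components contribute $O(\mathcal C\log2M)$ to $B\sum_mw_m$.

Let $L'$ be the sum of the remaining constants. Greedy grouping gives at least $\lfloor L'/(56\mu)\rfloor$ groups for $\lambda=28\mu$, and the partition with a single group is always available. Hence $\mathcal C=\Omega(BL'/\mu)$, so the remaining components contribute $O(\mathcal C)$. ∎
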